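# STRICT MAXIMALITY AND LINEAR SCALARIZATION WITHOUT BOUNDED BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and Miglierina proved that a maximizer of a positive functional is strictly maximal if the functional generates a bounded base of the ordering cone or strongly exposes the point. We replace these two conditions by a single one, which is also necessary when the set is convex. We then determine how often linear scalarization yields strictly maximal points in a Banach space ordered by a closed, convex, and pointed cone. The cone is normal if and only if, on every separable set, a generic positive functional has only strictly maximal maximizers. It is fully regular if and only if, on every closed bounded convex set, a dense set of positive functionals attain their supremum at a strictly maximal point. Here "dense" can be replaced by "residual" if and only if the cone is normal and the space has the Radon–Nikodým property. The last result rests on a version of the Phelps–Bourgain theorem for positive functionals.

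**Key words.** vector optimization, strict maximality, linear scalarization, normal cone, fully regular cone, Radon–Nikodým property

**AMS subject classifications.** 90C29, 46N10, 46B22, 46B40

## 1. Introduction

A maximal point of a set is strictly maximal when every element of the set that almost dominates it is close to it. This notion is due to Bednarczuk and Song [3] and is a standard hypothesis in the stability theory of vector optimization [2]. It is therefore useful to know when the maximization of a positive linear functional produces such a point.

Casini and Miglierina [10] gave two sufficient conditions, collected in their Theorem 6.1: the functional generates a bounded base of the ordering cone $K$, or it strongly exposes the point. They showed that strong exposure cannot be dropped when the cone is allowed to vary [10, Theorem 5.5 and Proposition 6.3], and that their conditions are not necessary for a fixed cone [10, Example 6.2].

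Later, Daniilidis, De Bernardi, and Miglierina [11] combined the first condition with the Bishop–Phelps theorem. They obtained a strictly maximal maximizer in every closed bounded convex subset of a Banach space, provided that $K$ has a bounded base, and gave a counterexample for the positive cone of $c_0$. Many usual cones, such as the positive cones of $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, have no bounded base. For each cone of this kind there is a closed bounded convex set on which neither condition of [10] is ever satisfied (Example 4.3).

Our first aim is to complete the pointwise theory. Theorem 6.1 below gives a dual condition that contains both conditions of [10], is sufficient for strict maximality in any set, and is necessary in convex sets.

Our second and principal aim is to find what replaces the bounded base. We prove the following equivalences for a closed, convex, and pointed cone $K$ in a Banach space $X$. All sets are nonempty, and density and category refer to the dual cone $K^*$.

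(A) $K$ is normal if and only if, for every separable set $C$ and all $f\in K^*$ outside a meager set, every maximizer of $f$ on $C$ is strictly maximal (Corollary 5.4).

(B) $K$ is fully regular if and only if, for every closed bounded convex set $C$, the functionals $f\in K^*$ that attain their supremum on $C$ at a strictly maximal point are dense. If $K$ has a base, this is also equivalent to the following: in every closed convex set, each strictly maximal point is a limit of strictly maximal points that maximize strictly positive functionals (Theorem 6.4).

(C) The functionals in (B) form a residual set for every closed bounded convex set $C$ if and only if $K$ is normal and $X$ has the Radon–Nikodým property (Theorem 6.6).

The geometrical notion behind (A) and (C) is a one-sided form of strong exposure. The central result is Theorem 6.5, which for $K=\{0\}$ is the theorem of Phelps [22] and Bourgain [8] on strongly exposing functionals. When $K$ has no bounded base, $K^*$ is nowhere dense in $X^*$. Hence neither that theorem nor the density theorem of Bishop and Phelps [6] can simply be restricted to $K^*$. Strict maximality is what overcomes this difficulty: a strictly maximal point can be separated by a *positive* functional from every closed convex subset that misses it.

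Some further results are close to ours.

- The last assertion in (B) is of Arrow–Barankin–Blackwell type. The theorems of this type in [21], [4], and [11] approximate maximal points under compactness assumptions, and for $\ell^2_+$ the norm approximation of all maximal points fails [11, Proposition 3.7]. We approximate only strictly maximal points, but we need no compactness, and the approximating points are again strictly maximal.
- In reflexive spaces, Theorem 6.5 is close to the theorems on generic differentiability of convex functions on sets without interior [25], [24], [19], applied to a support function on $K^*$. The Fréchet differentiability results there would require $X^*$ to be an Asplund space, and the derivatives would lie in $X^{**}$.
- For Banach lattices, Oikhberg and Tursi [20] characterized the Radon–Nikodým property through order extreme points of solid convex sets.

Section 2 fixes the notation and lists the classical tools. Section 3 concerns the two classes of cones, and section 4 contains auxiliary facts on strictly maximal points. In section 5 we introduce one-sided strong exposure and prove (A). Section 6 contains the dual condition and the proofs of (B) and (C).

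## 2. Notations and preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and dual $X^*$, and $K\subset X$ is a closed, convex, and pointed cone. We write $x\le y$ for $y-x\in K$, and we put
$$K^*=\{f\in X^*: f\ge0\text{ on }K\},\qquad K^{*s}=\{f\in X^*: f>0\text{ on }K\setminus\{0\}\},\qquad B^+=K^*\cap B_{X^*}.$$
A cone $K\ne\{0\}$ has a base exactly when $K^{*s}\neq\emptyset$, and a bounded base exactly when $\operatorname{int}K^*\ne\emptyset$ (see [10, sections 2 and 3]). Neither property is assumed unless stated.

For a nonempty set $C$ we write $\sigma_C(f)=\sup f(C)$. A *maximizer* of $f$ on $C$ is a point $x\in C$ with $f(x)=\sigma_C(f)$.

The distance $d(\cdot,K)$ is sublinear and $1$-Lipschitz. A linear functional $g$ satisfies $-g\le d(\cdot,K)$ if and only if $g\in B^+$. Thus the Hahn–Banach theorem gives
$$d(x,-K)=d(-x,K)=\max_{g\in B^+}g(x).\tag{2.1}$$

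**LEMMA 2.1.** *Let $A\subset X$ be nonempty and convex, $h\in X^*$, and $\lambda>0$. There is $g\in\lambda B^+$ such that*
$$\sup_{x\in A}(h+g)(x)=\sup_{x\in A}\big(h(x)-\lambda d(x,K)\big).$$

*Proof.* By the Mazur–Orlicz theorem [16], for every sublinear $q:X\to\mathbb R$ there is a linear $\ell\le q$ with $\inf_A\ell=\inf_Aq$. Apply this to $q=\lambda d(\cdot,K)-h$ and take $g=-\ell-h$. □

We regard $K^*$ as a complete metric space under the norm. A set $A\subset K^*$ is *porous* if there is $\alpha>0$ with the following property: for every $f\in A$ and $t>0$, some open ball of radius $\alpha t$, centered at a point of $K^*$ within distance $t$ of $f$, misses $A$. Countable unions of porous sets are called *$\sigma$-porous*, and they are meager.

Let $(\Omega,\Sigma,\mu)$ be a probability space and $m:\Sigma\to X$ a $\mu$-continuous vector measure. For $\mu(E)>0$ put
$$A(E)=\{m(F)/\mu(F): F\in\Sigma,\ F\subset E,\ \mu(F)>0\}.$$
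A nonempty closed bounded convex set $C$ has the *Radon–Nikodým property* (RNP) if every such $m$ with $A(\Omega)\subset C$ has a Bochner integrable density. The space $X$ has the RNP if all these sets have it. Weakly compact convex sets have the RNP, and a space with the RNP contains no copy of $c_0$ (see [9]).

**THEOREM 2.2** (see [9, Chapter 2]). *Let $C$ be nonempty, closed, bounded, and convex.*

(a) *If $C$ has the RNP, then for every nonempty $M\subset C$ and every $\varepsilon>0$ there is $x\in M$ with $x\notin\operatorname{cl}\operatorname{conv}\big(M\setminus(x+\varepsilon B_X)\big)$.*

(b) *$C$ has the RNP if and only if all its nonempty separable closed convex subsets have it.*

(c) *Let $A(\Omega)\subset C$. Suppose that, for every $\varepsilon>0$, each set of positive measure contains a set $E$ of positive measure with $\operatorname{diam}A(E)\le\varepsilon$. Then $m$ has a Bochner integrable density.*

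## 3. Normal and fully regular cones

The cone $K$ is *normal* if there is $N>0$ such that $0\le x\le y$ implies $\|x\|\le N\|y\|$. It is *fully regular* if every norm bounded increasing sequence converges. If $K$ is not normal, there are sequences with
$$0\le u_n\le v_n,\qquad\|u_n\|=1,\qquad\|v_n\|\le2^{-n}.\tag{3.1}$$
The next two lemmas are classical (see [15], [17]). We include the short proofs.

**LEMMA 3.1.** *Let $K$ be normal with constant $N$.*

(a) *$\|x\|\le(2N+1)\max\{d(x,K),d(x,-K)\}$ for every $x\in X$.*

(b) *If $\{s_n\}$ is increasing and $s\in\operatorname{cl}\operatorname{conv}\{s_n:n\ge m\}$ for every $m$, then $s_n\to s$.*

*Proof.* (a) Let $x=k+u=-k'+v$ with $k,k'\in K$ and $\|u\|,\|v\|<r$. Then $0\le k\le v-u$. Hence $\|k\|\le2Nr$ and $\|x\|\le(2N+1)r$.

(b) Since $s_m+K$ is closed and convex, $s\ge s_m$ for all $m$. Given $\varepsilon>0$, take a convex combination $z$ of some $s_1,\dots,s_m$ with $\|s-z\|<\varepsilon$. For $n\ge m$ we have $0\le s-s_n\le s-z$, so $\|s-s_n\|\le N\varepsilon$. □

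**LEMMA 3.2.** *A cone with a bounded base is fully regular, and a fully regular cone is normal. If $X$ contains no copy of $c_0$, every normal cone is fully regular.*

*Proof.* Let $\{s_n\}$ be bounded and increasing, and put $k_n=s_{n+1}-s_n$. If $K$ has a bounded base, some $f\in X^*$ dominates the norm on $K$, and so $\sum\|k_n\|<\infty$.

If $K$ is normal, the finite sums of distinct $k_n$ are bounded, so $\sum k_n$ is weakly unconditionally Cauchy. Such a series converges when $X$ contains no copy of $c_0$ [5].

Finally, assume (3.1) and put $w_n=\sum_{i<n}v_i$. Then $w_1,\ w_1+u_1,\ w_2,\ w_2+u_2,\dots$ is bounded, increasing, and not convergent. □

It is convenient to isolate the completeness property that our proofs use.

**DEFINITION 3.3.** *A nonempty bounded set $C$ is $K$-regular if every sequence $\{x_n\}\subset C$ with $\sum_n d(x_{n+1}-x_n,K)<\infty$ converges to a point of $C$.*

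A $K$-regular set is closed, since a convergent sequence has a subsequence with summable increments.

**LEMMA 3.4.** *A nonempty set $C$ is $K$-regular in each of the following cases:*

(a) *$K$ is fully regular and $C$ is closed and bounded;*

(b) *$K$ is normal and $C$ is weakly compact.*

*Proof.* Given $\{x_n\}$ as in Definition 3.3, choose $k_n\in K$ with $\sum\|x_{n+1}-x_n-k_n\|<\infty$. The sequence $s_n=\sum_{i<n}k_i$ is increasing, and $\{x_n-s_n\}$ converges. In case (a), $\{s_n\}$ is bounded and therefore converges. In case (b), it has a weak cluster point, so it converges by Mazur's theorem and Lemma 3.1(b). In both cases $\{x_n\}$ converges, and its limit is in $C$. □

## 4. Strictly maximal points

**DEFINITION 4.1.** *A point $x_0\in C$ is* maximal *if $(x_0+K)\cap C=\{x_0\}$. It belongs to $\operatorname{Pos}(C,K)$ if it is a maximizer of some $f\in K^{*s}$. It is* strictly maximal, *and we write $x_0\in\operatorname{StMax}(C,K)$, if for every $\varepsilon>0$ there is $\delta>0$ with $(C-x_0)\cap(K+\delta B_X)\subset\varepsilon B_X$.*

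Equivalently, $x_0$ is strictly maximal when
$$x_n\in C,\quad d(x_n-x_0,K)\to0\quad\Longrightarrow\quad x_n\to x_0 .$$
Strictly maximal points are maximal. Strict maximality passes to smaller cones and to smaller sets containing the point. In a convex set it is a local property, because moving $x_n$ toward $x_0$ along a segment does not increase $d(x_n-x_0,K)$.

The result that we extend is the following. Recall that $f$ *strongly exposes* its maximizer $x_0$ if $x_n\in C$ and $f(x_n)\to f(x_0)$ imply $x_n\to x_0$.

**THEOREM 4.2** (Theorem 6.1 in [10]). *Let $x_0$ be a maximizer of $f\in K^*$ on $C$. If $f\in\operatorname{int}K^*$, or if $f$ strongly exposes $x_0$, then $x_0\in\operatorname{StMax}(C,K)$.*

*Example 4.3.* Let $C=(-K)\cap B_X$ (cf. [11, Proposition 3.3]). The origin is the only maximal point, and it is a maximizer of every $f\in K^*$. If $K$ is normal, the origin is strictly maximal by Lemma 3.1(a). Otherwise it is not, since $d(-u_n,K)\le\|v_n\|\to0$ for the sequences in (3.1).

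If $f\in K^*$ strongly exposes a point of $C$, that point is $0$. Then $f$ is bounded away from zero on the unit vectors of $K$, so $f\in\operatorname{int}K^*$. Consequently, when $\operatorname{int}K^*=\emptyset$, Theorem 4.2 applies to no functional on this set.

The following separation property will allow us to use dentability without leaving $K^*$.

**LEMMA 4.4.** *Let $L\subset C$ be nonempty, closed, and convex, and let $x_0\in\operatorname{StMax}(C,K)\setminus L$. Then $g(x_0)>\sigma_L(g)$ for some $g\in K^*$.*

*Proof.* Suppose that $l_n-k_n\to x_0$ with $l_n\in L$ and $k_n\in K$. Then $d(l_n-x_0,K)\to0$, so $l_n\to x_0$, which is impossible. Hence $x_0\notin\operatorname{cl}(L-K)$, and some $g\in X^*$ satisfies $g(x_0)>\sup g(L-K)$. Since this supremum is finite, $g\in K^*$. □

We also need a supply of strictly maximal points. The argument is the nested set construction familiar from the principles of Bishop–Phelps [6] and Ekeland [12]. For the existence of ordinary maximal points under regularity conditions on the cone, see [13].

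**LEMMA 4.5.** *Let $C$ be $K$-regular, $a\in C$, and $\eta>0$. There is $x\in\operatorname{StMax}(C,K)$ with $d(x-a,K)<\eta$.*

*Proof.* Put $T(z,\delta)=\{y\in C:d(y-z,K)<\delta\}$, $x_1=a$, and $\delta_1=\eta$. Given $x_n$ and $\delta_n$, let $T_n=T(x_n,\delta_n)$ and $r_n=\sup_{y\in T_n}\|y-x_n\|$. Choose $x_{n+1}\in T_n$ with $\|x_{n+1}-x_n\|\ge r_n/2$, and set
$$\delta_{n+1}=\tfrac12\big(\delta_n-d(x_{n+1}-x_n,K)\big)>0 .$$
By subadditivity, $T_{n+1}\subset T(x_{n+1},2\delta_{n+1})\subset T_n$.

Since $d(x_{n+1}-x_n,K)<\delta_n\le2^{1-n}\eta$, the sequence converges to some $x\in C$. Hence $r_n\to0$. For $m>n$ we have $x_m\in T_{n+1}$, so $d(x-x_{n+1},K)\le\delta_{n+1}$. Therefore
$$x\in T(x,\delta_{n+1})\subset T(x_{n+1},2\delta_{n+1})\subset T_n .$$
Since $\operatorname{diam}T_n\le2r_n\to0$, the point $x$ is strictly maximal. Moreover, $x\in T_1$. □

**LEMMA 4.6.** *If $K$ is not fully regular, some nonempty closed bounded convex set $D$ has no strictly maximal point.*

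*Proof.* By Example 4.3 we may assume that $K$ is normal. There is a bounded increasing sequence that is not Cauchy. After passing to a subsequence $\{s_n\}$, we have $\inf_n\|s_{n+1}-s_n\|>0$.

Let $D=\operatorname{cl}\operatorname{conv}\{s_n\}$ and $x\in D$. Write $x=\lim_jz_j$ with finite convex combinations $z_j=\sum_n\lambda_{j,n}s_n$. We may assume that $\lambda_n=\lim_j\lambda_{j,n}$ exists for every $n$.

If all $\lambda_n$ vanish, then $x\in\operatorname{cl}\operatorname{conv}\{s_n:n\ge m\}$ for every $m$, which contradicts Lemma 3.1(b). So $\lambda_m>0$ for some $m$. The points $z_j+\lambda_{j,m}(s_{m+1}-s_m)$ lie in $D$ and converge to $x+\lambda_m(s_{m+1}-s_m)$. Thus $x$ is not maximal. □

## 5. $K$-strongly exposed points and strict maximality

In Example 4.3 the maximizing sequences may stay far from the maximizer, but they stay below it. This suggests the following definition.

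**DEFINITION 5.1.** *A functional $f\in K^*$ $K$-strongly exposes $x_0\in C$ if $x_0$ is a maximizer of $f$ on $C$ and*
$$x_n\in C,\quad f(x_n)\to f(x_0)\quad\Longrightarrow\quad d(x_n-x_0,-K)\to0 .$$
*We denote by $\operatorname{Exp}(C,K)$ the set of points of $C$ that are $K$-strongly exposed by some $f\in K^*$.*

For a positive functional, strong exposure implies $K$-strong exposure, and the two notions agree when $K=\{0\}$. If $f$ $K$-strongly exposes $x_0$, every maximizer $y$ of $f$ satisfies $y\le x_0$. Hence $f$ determines $x_0$.

**PROPOSITION 5.2.** *If $K$ is normal or $C$ is $K$-regular, then $\operatorname{Exp}(C,K)\subset\operatorname{StMax}(C,K)$.*

*Proof.* Let $f$ $K$-strongly expose $x_0$, and let $x_n\in C$ satisfy $d(x_n-x_0,K)\to0$. Then
$$0\ge f(x_n-x_0)\ge-\|f\|\,d(x_n-x_0,K)\to0,$$
so $d(x_0-x_n,K)=d(x_n-x_0,-K)\to0$. If $K$ is normal, Lemma 3.1(a) gives $x_n\to x_0$.

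Now let $C$ be $K$-regular. Every subsequence of $\{x_n\}$ has a further subsequence $\{y_n\}$ along which both distances are summable. The sequence $x_0,y_1,x_0,y_2,\dots$ then converges, so $y_n\to x_0$. Hence $x_n\to x_0$. □

On a separable set, a maximizer can fail to be $K$-strongly exposed only for exceptional functionals. The proof adapts the argument of Preiss and Zajíček [23] to positive perturbations.

**THEOREM 5.3.** *Let $C\subset X$ be nonempty and separable. The set of those $f\in K^*$ that have a maximizer on $C$ which they do not $K$-strongly expose is meager in $K^*$. It is $\sigma$-porous if $C$ is bounded.*

*Proof.* Let $\{z_j\}$ be dense in $C$. Let $A_{m,j}$ be the set of those $f\in K^*$ that have a maximizer $x$ with these two properties:

- $\|x-z_j\|<1/(8m)$;
- for every $\delta>0$ there is $y\in C$ with $f(y)>f(x)-\delta$ and $d(y-x,-K)>1/m$.

The set in the statement is the union of the sets $A_{m,j}$.

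Fix $f\in A_{m,j}$, a corresponding maximizer $x$, and $t>0$. By (2.1) there are $y\in C$ and $g\in B^+$ with
$$f(y-x)>-\frac t{4m},\qquad g(y-x)>\frac1m .$$
Suppose that $f'=f+tg+u\in A_{m,j}$, with corresponding maximizer $x'$. Then $\|x-x'\|<1/(4m)$ and $f(x')\le f(x)$. Therefore
$$0\ge f'(y-x')>-\frac t{4m}+\frac{3t}{4m}-\|u\|\,(\|y-x\|+1).$$
So $A_{m,j}$ misses the open ball with center $f+tg\in K^*$ and radius $t/\big(2m(\|y-x\|+1)\big)$. Since $f$ and $t$ are arbitrary, $A_{m,j}$ is nowhere dense. If $C$ is bounded, it is porous with $\alpha=1/\big(2m(\operatorname{diam}C+1)\big)$. □

**COROLLARY 5.4.** *The following statements are equivalent:*

(i) *$K$ is normal.*

(ii) *For every nonempty separable $C\subset X$ there is a meager set $A\subset K^*$ such that, for $f\in K^*\setminus A$, every maximizer of $f$ on $C$ is strictly maximal.*

*If they hold and $C$ is also bounded, $A$ can be taken $\sigma$-porous.*

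*Proof.* Theorem 5.3 and Proposition 5.2 give (i)⇒(ii) and the last assertion. If $K$ is not normal, take $C=\operatorname{cl}\operatorname{conv}(\{0\}\cup\{-u_n\})$ with $u_n$ as in (3.1). The origin is a maximizer of every $f\in K^*$ and is not strictly maximal. By Baire's theorem, (ii) fails. □

*Remark 5.5.* Separability cannot be omitted. Let $K=\ell^2_+(\Gamma)$ with $\Gamma$ uncountable, and let $C=(-K)\cap B_X$. Each $f\in K^*$ vanishes at some basis vector $e_\gamma$. Then $-e_\gamma$ is a maximizer of $f$ that is not maximal.

Theorem 5.3 does not assert that maximizers exist. The next result identifies an obstruction.

**THEOREM 5.6.** *Let $K$ be fully regular, and let $C$ be a nonempty closed bounded convex set without the RNP. Then $C$ has a nonempty separable closed convex subset $D$ with $\operatorname{Exp}(D,K)=\emptyset$. The positive functionals that attain their supremum on $D$ form a $\sigma$-porous subset of $K^*$.*

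*Proof.* By Theorem 2.2(b) we may assume that $C$ is separable. Take a measure $m$ with $A(\Omega)\subset C$ and without a density. By Theorem 2.2(c) there are $\varepsilon>0$ and a set $E_1$ of positive measure such that $\operatorname{diam}A(E)>\varepsilon$ for every $E\subset E_1$ of positive measure. Put $D(E)=\operatorname{cl}\operatorname{conv}A(E)$. We use the following observation.

(∗) If $u\in X^*$ exceeds $\alpha$ at some point of $D(E)$, then $u\ge\alpha$ on $D(F)$ for some $F\subset E$ of positive measure.

Indeed, $u$ exceeds $\alpha$ at some point of $A(E)$. So one can take for $F$ the subset of $E$ on which the density of the scalar measure $u\circ m$ exceeds $\alpha$.

Suppose that every $D(E)$ has a $K$-strongly exposed point. Given $E_n\subset E_1$, let $f_n$ $K$-strongly expose $x_n$ in $D(E_n)$. Choose $\delta_n>0$ such that
$$y\in D(E_n),\quad f_n(y)\ge f_n(x_n)-\delta_n\quad\Longrightarrow\quad d(y-x_n,-K)\le2^{-n}.$$
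By (∗) there is $F_n\subset E_n$ of positive measure such that $d(y-x_n,-K)\le2^{-n}$ for all $y\in D(F_n)$.

Since $\operatorname{diam}A(F_n)>\varepsilon$, there are $z\in A(F_n)$ and $u\in B_{X^*}$ with $u(z)>u(x_n)+\varepsilon/2$. Using (∗) again, we obtain $E_{n+1}\subset F_n$ of positive measure such that $\|y-x_n\|\ge\varepsilon/2$ for all $y\in D(E_{n+1})$.

The resulting sequence satisfies
$$d(x_n-x_{n+1},K)\le2^{-n},\qquad\|x_{n+1}-x_n\|\ge\varepsilon/2 .$$
By Lemma 3.4(a), applied to $-C$, the first inequality forces $\{-x_n\}$ to converge. This contradicts the second. So some $D=D(E)$ has no $K$-strongly exposed point. The last assertion follows from Theorem 5.3. □

## 6. Linear scalarization

We begin with the pointwise criterion. It says that every small functional $h$ can be corrected by a positive functional so that $x_0$ is almost a maximizer. The idea is the duality between well-posedness and differentiability of the conjugate function [1]. Completeness of $X$ is not used in this theorem or in the remark after it.

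**THEOREM 6.1.** *Let $x_0\in C\subset X$, and consider the following condition.*

(S) *For every $\varepsilon>0$ there is $t>0$ such that, for each $h\in tB_{X^*}$, some $g\in B^+$ satisfies*
$$(g+h)(x)\le(g+h)(x_0)+\varepsilon t\qquad\forall x\in C .$$

*If* (S) *holds, then $x_0\in\operatorname{StMax}(C,K)$. If $C$ is convex, the converse is also true.*

*Proof.* We may take $x_0=0$. Assume (S), and let $t$ correspond to $\varepsilon$. For $x\in C$ choose $h\in tB_{X^*}$ with $h(x)=t\|x\|$. With the corresponding $g$ we get
$$t\|x\|\le\varepsilon t-g(x)\le\varepsilon t+d(x,K).$$
Thus $d(x,K)\le\varepsilon t$ implies $\|x\|\le2\varepsilon$, and $0$ is strictly maximal.

Conversely, let $C$ be convex and $0\in\operatorname{StMax}(C,K)$. Given $\varepsilon>0$, choose $\delta>0$ such that $x\in C$ and $d(x,K)<\delta$ imply $\|x\|<\varepsilon$. Put $t=\delta/\varepsilon$. If $x\in C$ and $\|x\|\ge\varepsilon$, then $\varepsilon x/\|x\|\in C$, and hence $d(x,K)\ge t\|x\|$. It follows that $h(x)-d(x,K)\le\varepsilon t$ for all $x\in C$ and $h\in tB_{X^*}$. Lemma 2.1 now provides $g$. □

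*Remark 6.2.* The two cases of Theorem 4.2 correspond to two choices of $g$. Scale $f$ so that $\|f\|\le1/2$. If $f\in\operatorname{int}K^*$, then (S) holds for small $t$ with $g=f-h$.

If $f$ strongly exposes $x_0$, some slice $S=\{x\in C:f(x-x_0)\ge-\delta_0\}$ with $\delta_0>0$ lies in a ball $x_0+RB_X$, $R>0$. Given $\varepsilon$, choose $\delta>0$ such that $x\in C$ and $f(x-x_0)\ge-\delta$ imply $\|x-x_0\|\le\varepsilon$. Then (S) holds on $S$ with $t=\delta/R$ and $g=f$. This suffices, since a sequence in $C$ with $d(x_n-x_0,K)\to0$ is eventually in $S$.

We turn to exact scalarization. Let
$$\operatorname{Sc}(C,K)=\{f\in K^*: f\text{ has a maximizer on }C\text{ that belongs to }\operatorname{StMax}(C,K)\}.$$
The next theorem is of Bishop–Phelps type, with a positive perturbation and a strictly maximal support point. The auxiliary cone in its proof combines the cones of [6] with the idea of dilating the ordering cone [14], [7].

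**THEOREM 6.3.** *Let $C$ be convex and $K$-regular. Let $f\in K^*$, $a\in C$, and $\lambda,\eta>0$ satisfy $f(a)>\sigma_C(f)-\lambda\eta$. Then there are $g\in\lambda B^+$ and $x\in\operatorname{StMax}(C,K)$ such that $x$ is a maximizer of $f+g$ on $C$ and $d(x-a,K)<\eta$.*

*In particular, $f+\lambda B^+$ meets $\operatorname{Sc}(C,K)$ for all $f\in K^*$ and $\lambda>0$.*

*Proof.* The function $q=\lambda d(\cdot,K)-f$ is sublinear and Lipschitz with constant $c=\lambda+\|f\|$. Hence
$$Q=\{z\in X:q(z)\le0\}$$
is a closed convex cone containing $K$. It is pointed, because $q(z)+q(-z)=\lambda\big(d(z,K)+d(-z,K)\big)$. Since $q\le0$ on $Q$, we have $q\le c\,d(\cdot,Q)$, that is,
$$\lambda d(z,K)\le f(z)+c\,d(z,Q)\qquad\forall z\in X.\tag{6.1}$$
For a sequence $\{x_n\}\subset C$, this gives
$$\lambda\sum_{n<m}d(x_{n+1}-x_n,K)\le\sigma_C(f)-f(x_1)+c\sum_{n<m}d(x_{n+1}-x_n,Q).$$
Therefore $C$ is $Q$-regular. Lemma 4.5, applied to $Q$, yields $x\in\operatorname{StMax}(C,Q)$ with
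$$c\,d(x-a,Q)<\lambda\eta-\big(\sigma_C(f)-f(a)\big).$$
By (6.1), $d(x-a,K)<\eta$. Since $K\subset Q$, we also have $x\in\operatorname{StMax}(C,K)$.

Finally, $(C-x)\cap Q=\{0\}$, so the supremum of $f-\lambda d(\cdot,K)$ on $C-x$ is $0$. Lemma 2.1 gives $g\in\lambda B^+$ with $f+g\le0$ on $C-x$. For the last assertion, take any $a\in C$ and a large $\eta$. □

We can now characterize the cones for which linear scalarization reaches strictly maximal points densely.

**THEOREM 6.4.** *The following statements are equivalent:*

(i) *$K$ is fully regular.*

(ii) *$\operatorname{Sc}(C,K)$ is dense in $K^*$ for every nonempty closed bounded convex set $C$.*

*If $K^{*s}\ne\emptyset$, they are also equivalent to each of the following:*

(iii) *$\operatorname{Sc}(C,K)\cap K^{*s}$ is dense in $K^*$ for every nonempty closed bounded convex set $C$.*

(iv) *For every nonempty closed convex set $C$,*
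$$\operatorname{StMax}(C,K)\subset\operatorname{cl}\big(\operatorname{Pos}(C,K)\cap\operatorname{StMax}(C,K)\big).$$

*Proof.* Lemma 3.4 and Theorem 6.3 give (i)⇒(ii), and Lemma 4.6 gives (ii)⇒(i).

Assume from now on that $K^{*s}\neq\emptyset$. Then $K^{*s}+K^*\subset K^{*s}$, and so $K^{*s}$ is dense in $K^*$. Hence Theorem 6.3 also gives (i)⇒(iii). Clearly (iii)⇒(ii).

(i)⇒(iv). Let $x_0\in\operatorname{StMax}(C,K)$ and $0<\varepsilon<1$. Choose $\eta>0$ such that $x\in C$ and $d(x-x_0,K)<\eta$ imply $\|x-x_0\|<\varepsilon$. Take $f\in K^{*s}$ with $\|f\|<\eta$, and apply Theorem 6.3 to $C_1=C\cap(x_0+B_X)$ with $a=x_0$ and $\lambda=1$.

We obtain $x\in\operatorname{StMax}(C_1,K)$ that maximizes some $f+g\in K^{*s}$ on $C_1$ and satisfies $\|x-x_0\|<\varepsilon$. The convex sets $C$ and $C_1$ coincide near $x$. Therefore $x\in\operatorname{Pos}(C,K)\cap\operatorname{StMax}(C,K)$.

(iv)⇒(i). Suppose that $K$ is not fully regular. Then $K\ne\{0\}$ and $\dim X\ge2$. Since $X\setminus\{0\}$ is connected, $K$ has a nonzero boundary point. The support points of a closed convex set are dense in its boundary [6]. Hence there are $k\in K\setminus\{0\}$ and $f\in K^*\setminus\{0\}$ with $f(k)=0$.

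Take $D$ from Lemma 4.6, translated so that $f\le-1$ on $D$, and put
$$C=\{sk+tz:\ s^2\le t\le1,\ z\in D\}.$$
This set is bounded and convex. To see that it is closed, let $s_jk+t_jz_j$ converge, and assume that $(s_j,t_j)\to(s,t)$. If $t>0$, then $\{z_j\}$ converges in $D$. If $t=0$, the limit is $0\in C$.

For $x=sk+tz\in C$ we have
$$t\le-f(x)\le\|f\|\,d(x,K),\qquad\|x\|\le\sqrt t\,\|k\|+t\sup_{w\in D}\|w\| .$$
Thus $0$ is strictly maximal. Every other point of $C$ lies in a subset $sk+tD$ with $t>0$, and such a subset has no strictly maximal point. So $\operatorname{StMax}(C,K)=\{0\}$.

However, if $h\in K^{*s}$ and $z\in D$, then $h(sk+s^2z)>0$ for small $s>0$. Hence $0\notin\operatorname{Pos}(C,K)$, and (iv) fails. □

The next result is the positive version of the Phelps–Bourgain theorem. By Lemma 3.4, it applies to every closed bounded convex set with the RNP when $K$ is fully regular, and to every weakly compact convex set when $K$ is normal. No separability is required. The scheme of finding open sets of functionals with small sets of maximizers is classical (cf. [18]). Theorem 6.3 and Lemma 4.4 make it work inside $K^*$.

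**THEOREM 6.5.** *Let $C$ be a convex $K$-regular set with the RNP, and let $f_0\in K^*$. The elements of $f_0+K^*$ that $K$-strongly expose a point of $C$ form a residual subset of $f_0+K^*$. The points so exposed are strictly maximal, and*
$$\operatorname{cl}\operatorname{conv}\operatorname{StMax}(C,K)=\operatorname{cl}\operatorname{conv}\operatorname{Exp}(C,K).\tag{6.2}$$
*If $K^{*s}\ne\emptyset$, then* (6.2) *remains true when only strictly positive exposing functionals are allowed.*

*Proof.* Let $P=f_0+K^*$. This is a complete metric space, and $P+K^*\subset P$. For $U\subset P$, let $M(U)$ be the set of strictly maximal points of $C$ that are maximizers of some $f\in U$. By Theorem 6.3, $\operatorname{Sc}(C,K)\cap P$ is dense in $P$. So $M(U)\neq\emptyset$ whenever $U$ is nonempty and open in $P$.

*Step 1.* We show that, for every $\varepsilon>0$, each nonempty open $U\subset P$ contains a nonempty open $V$ with $\operatorname{diam}M(V)\le2\varepsilon$.

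By Theorem 2.2(a) there is $x_1\in M(U)$ outside the set
$$L=\operatorname{cl}\operatorname{conv}\big(M(U)\setminus(x_1+\varepsilon B_X)\big)\subset C .$$
If $L=\emptyset$, take $V=U$. Otherwise, Lemma 4.4 gives $g\in K^*$ with $g(x_1)>\sigma_L(g)$. Since $L$ is bounded, the set
$$V=\{f\in U:f(x_1)>\sigma_L(f)\}$$
is open in $P$. Let $f_1\in U$ have $x_1$ as a maximizer. Then $f_1(x_1)\ge\sigma_L(f_1)$, so $V$ contains $f_1+tg$ for small $t>0$. No element of $V$ attains its supremum over $C$ at a point of $L$. Hence
$$M(V)\subset M(U)\setminus L\subset x_1+\varepsilon B_X.$$

*Step 2.* Let $G_n$ be the union of all open $V\subset P$ with $\operatorname{diam}M(V)\le1/n$. By Step 1, $G_n$ is open and dense in $P$. We show that every $f\in\bigcap_nG_n$ $K$-strongly exposes a point of $C$.

Put $U_r=\{f'\in P:\|f'-f\|<r\}$ and $\omega(r)=\operatorname{diam}M(U_r)$. Then $\omega(r)\to0$ as $r\to0$. So the nested nonempty sets $\operatorname{cl}M(U_r)$ have a unique common point $x\in C$. This point is a limit of maximizers of functionals tending to $f$, and hence it is a maximizer of $f$.

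Let $g\in B^+$ and $t>0$. Since $f+tg\in U_{2t}$, there are $f_j\in U_{2t}$ with $f_j\to f+tg$ that have maximizers $x_j\in M(U_{2t})$. We have $f(x_j)\le f(x)$ and $\|x_j-x\|\le\omega(2t)$. As $C$ is bounded, for every $y\in C$ we obtain
$$(f+tg)(y)\le\limsup_jf_j(x_j)=\limsup_j\,(f+tg)(x_j)\le f(x)+tg(x)+t\,\omega(2t).$$
Taking the supremum over $g\in B^+$ and using (2.1), we get
$$d(y-x,-K)\le\frac{f(x)-f(y)}t+\omega(2t)\qquad\forall y\in C,\ \forall t>0 .$$
Thus $f$ $K$-strongly exposes $x$. By Proposition 5.2, $x$ is strictly maximal.

*Step 3.* Let $H$ be the set of positive functionals that $K$-strongly expose a point of $C$. For the last assertion of the theorem, let $H$ consist only of the strictly positive ones. In either case $H$ is dense in $K^*$: use Step 2 with $f_0=0$ or with arbitrary $f_0\in K^{*s}$, respectively.

Let $L$ be the closed convex hull of the points that are $K$-strongly exposed by elements of $H$. Suppose that some $x\in\operatorname{StMax}(C,K)$ is not in $L$. By Lemma 4.4, the relatively open set $\{g\in K^*:g(x)>\sigma_L(g)\}$ is nonempty, so it meets $H$. This is impossible, since every element of $H$ attains its supremum over $C$ in $L$. Hence $\operatorname{StMax}(C,K)\subset L$. Together with Proposition 5.2, this proves (6.2) in both forms. □

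Our last theorem shows that the RNP is exactly the condition for passing from dense to generic scalarization.

**THEOREM 6.6.** (a) *Let $K$ be fully regular, and let $C$ be nonempty, closed, bounded, and convex. Then $C$ has the RNP if and only if $\operatorname{Sc}(D,K)$ is residual in $K^*$ for every nonempty closed convex $D\subset C$.*

(b) *The set $\operatorname{Sc}(C,K)$ is residual in $K^*$ for every nonempty closed bounded convex $C\subset X$ if and only if $K$ is normal and $X$ has the RNP.*

*Proof.* (a) If $C$ has the RNP, so does $D$. Moreover, $D$ is $K$-regular by Lemma 3.4, and Theorem 6.5 applies with $f_0=0$. If $C$ fails the RNP, Theorem 5.6 gives a set $D$ for which $\operatorname{Sc}(D,K)$ is meager, and hence not residual.

(b) Let $K$ be normal and let $X$ have the RNP. Then $K$ is fully regular by Lemma 3.2, and (a) applies. Conversely, residual sets are dense, so $K$ is fully regular by Theorem 6.4. Then $K$ is normal by Lemma 3.2, and $X$ has the RNP by (a). □

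*Remark 6.7.* The three levels (A), (B), and (C) are distinct even among cones without a bounded base.

- The positive cone of $c_0$ is normal and not fully regular.
- The positive cone of $L^1[0,1]\times\ell^2$ is fully regular, and the space fails the RNP. Here $\operatorname{Sc}(C,K)$ is dense for all nonempty closed bounded convex sets, and $\sigma$-porous for some of them.
- Let $K$ be a normal cone in a separable space with the RNP, such as the positive cone of $\ell^p$ or $L^p[0,1]$ for $1<p<\infty$. By Theorems 5.3 and 6.5, on each nonempty closed bounded convex set a generic positive functional has exactly one maximizer, and this maximizer is strictly maximal.
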